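# On the Semialgebraic Convex Cones That Represent the Semidefinite Cone

Claude

*Autonomous unpublished manuscript*

Which convex cones can take the place of the semidefinite cone? Say that $K$ *represents* $C$ if $C$ is a linear image of a slice of a finite power of $K$. For closed convex semialgebraic cones $K$ and $n\ge3$, we determine when $K$ represents $\mathcal S^n_+$. (1) It is necessary and sufficient that $\langle x,y\rangle^2$ factor through a face of $K$ *approximately*, near *one* orthogonal pair, by *arbitrary* maps. (2) If $K$ is a hyperbolicity cone, it is necessary and sufficient that the face lattice of $\mathcal S^n_+$ embed, by a Borel map, in that of a power of $K$. We also determine exactly what such an embedding implies for the other semialgebraic cones. (3) A product of closed convex semialgebraic cones represents $\mathcal S^n_+$ only if one factor does, and for cones given by rational data the question is decidable.

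*Key words:* linear image; semidefinite cone; lift; face lattice; hyperbolicity cone; nice cone

*MSC2020 subject classification:* Primary: 90C22, 52A20; secondary: 14P10, 44A12

## 1. Introduction

A conic system with auxiliary variables describes a linear image of a convex cone. Pataki [14] asked when such an image is closed, and showed that, when the dual cone is nice, the answer can be read off from its faces. We ask whether faces also determine *which* cones occur as images. Throughout,

- $K\subseteq\mathbb R^d$ is a closed convex semialgebraic cone, and $n\geq 3$;
- $K$ *represents* $C$ if $C=A(K^N\cap L)$ for some integer $N$, subspace $L$, and linear map $A$.

$$\boxed{(\star)\quad\text{When does }K\text{ represent }\mathcal S^n_+\,?}$$

In other words, when can semidefinite constraints of order $n$ be rewritten exactly as constraints over $K$?

Two consequences of a representation are well known [4, 5]. First, the slack function $\langle xx^T,yy^T\rangle=\langle x,y\rangle^2$ factors through a face of $K^N$. This condition is also sufficient, but it asks for an exact global identity with an unknown number of terms. Second, the face lattice of $\mathcal S^n_+$ embeds in that of $K^N$. This condition is much easier to examine, but it has served only as an obstruction. We show that the first condition can be weakened drastically, and that the second has a converse.

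### 1.1. A sample of the main results

A *patch* is a pair $(U,V)$ of open subsets of $\mathbb R^n\setminus\{0\}$, however small, such that some $x\in U$ is orthogonal to some $y\in V$.

**Theorem 1.1 (Main Theorem).** *Let $K$ be a closed convex semialgebraic cone, and $n\ge3$. The following are equivalent.*

(i) *$K$ represents $\mathcal S^n_+$.*

(ii) *There are a face $F$ of $K$, a patch $(U,V)$, a number $\varepsilon\in(0,1]$, and maps $a:U\to F$, $b:V\to F^*$ such that*
$$\varepsilon\,|\langle x,y\rangle|^{4-\varepsilon}\le\langle a(x),b(y)\rangle\le|\langle x,y\rangle|^{\varepsilon}\qquad(x\in U,\ y\in V).\tag{1}$$

*They imply*

(iii) *For some $N$ there is a Borel map $\varphi:\mathcal S^n_+\to K^N$ such that*
$$X\in\operatorname{face}(Y,\mathcal S^n_+)\iff\varphi(X)\in\operatorname{face}(\varphi(Y),K^N).$$

*If $K$ has quadratic growth, in particular if it is a hyperbolicity cone, then all three conditions are equivalent.*

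**Definition 1.1.** The cone $K$ has *quadratic growth* if for each face $G$ there is $\beta\in K^*\cap G^\perp$ with
$$\operatorname{dist}(u,\operatorname{lin}G)^2\le\|u\|\,\langle u,\beta\rangle\qquad(u\in K).\tag{2}$$

Condition (ii) involves a single copy of $K$, and its maps need not even be measurable. If $K$ is nice, we may take $F=K$, since then $F^*=K^*+F^\perp$. The exponent $4-\varepsilon$ cannot be replaced by $4$ (Example 4.2).

Without quadratic growth, (iii) still has an exact meaning. Among the forms of degree $2m$ on $\mathbb R^n$, let $P_m$ be the cone of nonnegative forms, and $Q_m$ the cone of sums of $2m$th powers of linear forms. Thus $Q_1=P_1\cong\mathcal S^n_+$.

**Theorem 1.2.** *For $K$ and $n$ as in the Main Theorem, condition* (iii) *holds if and only if, for some $m\ge1$, $K$ represents a cone $C$ with*
$$Q_m\subseteq C\subseteq P_m.\tag{3}$$
*For $n=3$, every positive integer occurs as the least such $m$ for some $K$.*

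Since (ii) does not mention $N$, two further results follow. The first says that the semidefinite cone cannot be assembled from semialgebraic cones that individually fail to represent it.

**Corollary 1.1.** *Let $K_1,\dots,K_r$ be closed convex semialgebraic cones, and $n\ge3$. If $K_1\times\dots\times K_r$ represents $\mathcal S^n_+$, then some $K_i$ does.*

**Corollary 1.2.** *There is an algorithm that decides whether $K$ represents $\mathcal S^n_+$, given $n\ge3$ and a semialgebraic description of the closed convex cone $K$ with rational coefficients.*

### 1.2. Literature review

The results closest to $(\star)$ are the following.

- Gouveia, Parrilo, and Thomas [5] related lifts to exact factorizations, and observed that nice cones need no constraint qualification here. Obstructions from face lattices are surveyed in [4].
- Fawzi [3] proved that the second-order cone does not represent $\mathcal S^3_+$. Averkov [1] proved that $\mathcal S^{n-1}_+$ does not represent $\mathcal S^n_+$, and Saunderson [15] extended the argument to cones without long chains of faces. These proofs use only the zero pattern of the slack function. Theorems 1.1 and 1.2 go in the opposite direction: they construct a representation from the zero pattern.
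- Scheiderer [17, 18] constructed second-order cone representations of closed convex semialgebraic sets in the plane, and of Nash-smooth hyperbolicity cones. Our Lemma 2.1 is a version of his [17, Proposition 3.5]. Examining a lift at a generic smooth point is an idea from [16].
- Hyperbolicity cones are amenable, hence nice [10]. According to [13], they need not be spectrahedral shadows.

We also borrow the use of determinantal representations to control curvature from Netzer and Sanyal [12], and a Baire category argument from the regularity theory of functional equations [7].

Section 2 introduces *charts*, which are analytic local factorizations. Section 3 turns charts into exact representations, turns irregular factorizations into charts, and proves the main results. Section 4 gives examples and the decision procedure. The appendix proves a regularity lemma.

## 2. Preliminaries and notation

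### 2.1. Cones and semialgebraic maps

We write $K^*$ for the dual cone, $\operatorname{ri}$ for relative interior, $\operatorname{lin}$ for linear span, and $\mathcal R$, $\mathcal N$ for range and nullspace. The smallest face of $K$ containing $z$ is $\operatorname{face}(z,K)$. If $G=\operatorname{face}(z,K)$, then $G=K\cap\operatorname{lin}G$, and
$$\operatorname{lin}G=\{u\mid \lambda z\pm u\in K\text{ for some }\lambda>0\}.\tag{4}$$

A *Nash* map is one that is semialgebraic and analytic. We use three facts from [2]. One can choose a point semialgebraically from each member of a semialgebraic family of nonempty sets. A semialgebraic map on an open set is Nash on a dense open subset. A Nash function on a ball is algebraic over the field $\mathbb R(x)$ of rational functions.

### 2.2. Patches and fields of subspaces

Put
$$g(x,y)=\langle x,y\rangle,\qquad Z=\{(x,y)\mid x\neq0,\ y\ne0,\ g(x,y)=0\},$$
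and let $\pi_y$ be the orthogonal projection onto $y^\perp$. The set $Z$ is an analytic hypersurface, and both of its projections are submersions. Hence dense open subsets of the two members of a patch again form a patch. We pass to subpatches without changing notation. In particular, we can arrange that each point of $U$ is orthogonal to a point of $V$, and conversely.

A property holds *generically* if it holds outside a meager set. A *field* $E$ assigns a subspace $E(x)\subseteq\mathbb R^d$ to each point $x$. It is Borel, continuous, $C^k$, or rational if the orthogonal projection $\operatorname{Proj}_{E(x)}$ is such a function of $x$. Rational fields are required to have no poles in their domain.

### 2.3. Kernels

A *kernel* is a finite sum $\sum_j\sigma_j(x)\tau_j(y)$ with Nash factors. Kernels form a ring.

**Lemma 2.1.** *If a kernel $h$ is positive at $(x_0,y_0)$, then near that point it can be written with all factors positive.*

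**Proof.** Let $h$ have $r$ terms, and let $\eta>0$. By adding constants to the factors, write
$$h=\sum_{j=1}^r\sigma_j(x)\tau_j(y)+\sigma_0(x)+\tau_0(y),\qquad\sigma_j(x_0)=\tau_j(y_0)=\eta\quad(j\geq1).$$
For small $\eta$, the number $\sigma_0(x_0)+\tau_0(y_0)=h(x_0,y_0)-r\eta^2$ is positive. Moving a constant between $\sigma_0$ and $\tau_0$ makes both positive. □

### 2.4. Charts

**Definition 2.1.** Let $m\geq1$. An *$m$-chart* of $K$ consists of a face $F$, a patch $(U,V)$, and Nash maps $a:U\to F$, $b:V\to F^*$ such that
$$\langle a(x),b(y)\rangle=g(x,y)^{2m}\,w(x,y),\tag{5}$$
where $w$ is analytic and positive on $U\times V$.

**Lemma 2.2.** (a) *If a finite product of cones has an $m$-chart, then so does one factor.*

(b) *If $K$ represents a cone satisfying* (3), *then $K$ has an $m$-chart, and* (iii) *holds.*

**Proof.** (a) Faces of a product are products of faces. So $g^{2m}w$ is a sum of nonnegative analytic functions $\langle a_i,b_i\rangle$, one for each factor. Near a point of $Z$ each is $O(g^{2m})$, hence divisible by $g^{2m}$. The quotients add up to $w$, so one of them is positive at that point.

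(b) Let $C=A(K^N\cap L)$, and let $F$ be the smallest face of $K^N$ containing $K^N\cap L$. Then $L$ meets $\operatorname{ri}F$, so $(F\cap L)^*=F^*+L^\perp$; see [14, §§2.6–2.7]. We can therefore choose $a(x)\in F\cap L$ and $b(y)\in F^*$ semialgebraically with
$$Aa(x)=\langle x,\cdot\rangle^{2m},\qquad\langle u,b(y)\rangle=(Au)(y)\quad(u\in L).$$
On a patch where both maps are Nash, they form an $m$-chart of $K^N$. Now apply (a).

For $X\in\mathcal S^n_+$, let $G_X$ be the set of $u\in K^N\cap L$ for which $Au$ vanishes on $\mathcal N(X)$. This is a face of $K^N\cap L$, and $a(x)\in G_X$ exactly when $x\in\mathcal R(X)$. Thus
$$G_X\subseteq G_Y\iff\mathcal R(X)\subseteq\mathcal R(Y)\iff X\in\operatorname{face}(Y,\mathcal S^n_+).$$
Choose $\varphi(X)\in\operatorname{ri}G_X$ semialgebraically. Since $G_Y=L\cap\operatorname{face}(\varphi(Y),K^N)$, condition (iii) follows. □

## 3. Main results on representing $\mathcal S^n_+$

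### 3.1. Orthogonality forces rationality

**Lemma 3.1.** *Let $(U,V)$ be a patch, and let $f$ be a $C^{d+1}$ function on $V$ whose values are matrices with $d$ rows. There is a subpatch $(U',V')$ on which*
$$T(x)=\sum_{y\in V'\cap x^\perp}\mathcal R(f(y))\qquad(x\in U')$$
*is a rational field. The degrees involved are bounded by a computable function of $d$ and $n$.*

**Proof.** The vectors $x_ke_l-x_le_k$ span $x^\perp$. Let $T_j(x,y)$ be spanned by the columns of all derivatives of $f$ at $y$ of order at most $j$ in these directions. On some nonempty open subset of $Z\cap(U\times V)$, the dimensions of $T_0,\dots,T_{d+1}$ are constant, and so $T_j=T_{j+1}$ for some $j\le d$.

Choose $(x_0,y_0)$ in this subset, a small ball $V'$ about $y_0$, and a much smaller neighborhood $U'$ of $x_0$. Fix $x\in U'$. Along the nonempty convex set $V'\cap x^\perp$, the derivatives of the generators of $T_j(x,y)$ lie in $T_j(x,y)$. Hence this subspace does not depend on $y$, and it equals $T(x)$.

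In particular, $T$ is continuous. For fixed $y$, the generators of $T_j(x,y)$ are polynomials in $x$ of degree at most $d$. So on any segment in $U'\cap y^\perp$, the entries of $\operatorname{Proj}_{T(x)}$ are rational of degree at most $\delta=2d^2$.

Since $n\ge3$, there is $v_0\in y_0^\perp$ independent of $x_0$. Choose a basis $v_1,\dots,v_n$ of $\mathbb R^n$ with all its members close to $v_0$. For $x$ near $x_0$ and each $i$, some $y\in V'$ is orthogonal to both $x$ and $v_i$. Thus, on a small box in these coordinates, each entry $h$ of $\operatorname{Proj}_{T(x)}$ is rational of degree at most $\delta$ in each variable separately.

We finish with the classical argument that such an $h$ is rational on a smaller box. Write $h=h(t,x')$, and fix distinct $t_0,\dots,t_{2\delta}$. By induction on the number of variables, all the $h(t_i,x')$ are rational on a smaller box. The equations
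$$p(t_i)=h(t_i,x')\,q(t_i),\qquad\deg p,\deg q\le\delta,$$
are $2\delta+1$ linear equations in $2\delta+2$ unknown coefficients. They have a nonzero solution that is polynomial in $x'$. Wherever this solution is nonzero, $q\ne0$. If $h(\cdot,x')=p_0/q_0$ in lowest terms, then $pq_0-qp_0$ has $2\delta+1$ roots, so $h=p/q$. Cramer's rule bounds the degrees at each step. □

The same conclusion holds with almost no regularity. The proof of the next lemma is in the appendix.

**Lemma 3.2.** *Let $(U,V)$ be a patch, $a:U\to\mathbb R^d$ a Borel map, and $b:V\to\mathbb R^d$ any map. Suppose that $\langle a,b\rangle$ vanishes on $Z\cap(U\times V)$. Then on a subpatch there are rational fields $E,E'$, with the degree bound of Lemma 3.1, such that*

- *$a(x)\in E(x)$ for generic $x$, and $b(y)\in E'(y)$ for generic $y$;*
- *$E(x)\perp E'(y)$ whenever $x\perp y$.*

### 3.2. From a chart to an exact representation

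**Proposition 3.1.** *If $K$ has an $m$-chart, then it represents a cone satisfying* (3).

**Proof.** We remove the factor $w$ from (5) by combining finitely many linear transforms of the chart.

*Step 1: On a subpatch, $w$ is a kernel.* Suppose that a kernel $\langle\sigma(x),\tau(y)\rangle$ vanishes on $Z$. Apply Lemma 3.2 to $\sigma$ and $\tau$. By continuity, $\sigma(x)\in E(x)$ and $\tau(y)\in E'(y)$ throughout the subpatch.

After clearing denominators in $x$ and in $y$ separately, $\operatorname{Proj}_{E(x)}\operatorname{Proj}_{E'(y)}$ becomes a polynomial matrix that vanishes on an open part of $Z$. Its entries are therefore divisible by the irreducible polynomial $g$. So $\langle\sigma,\tau\rangle/g$ is a kernel on a subpatch. Apply this $2m$ times to (5).

*Step 2: A multiple of $w$ is polynomial in $x$ and is nonzero somewhere on $Z$.* Write $w=\sum_j\sigma_j(x)\tau_j(y)$, with $U$ a ball. The $\sigma_j$ generate a finite extension of $\mathbb R(x)$. Let $\theta$ be a real linear combination of them that is a primitive element, so that $\sigma=R(x,\theta)$ for a vector $R$ over $\mathbb R(x)[t]$.

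On a subpatch, no relevant denominator vanishes, and the roots $\theta=\theta_1,\dots,\theta_k$ of the minimal polynomial of $\theta$ are complex-valued analytic functions of $x$. Put
$$w^{(i)}(x,y)=\sum_jR_j(x,\theta_i(x))\,\tau_j(y).$$

No $w^{(i)}$ vanishes on a nonempty open part of $Z$. Otherwise, apply Lemma 3.1 there with $f=\tau$. We get $\operatorname{Proj}_{T(x)}R(x,\theta_i)=0$. These are polynomial equations for $\theta_i$ over $\mathbb R(x)$, so $\theta$ satisfies them too. But then $w$ vanishes at points of $Z$, contrary to $w>0$.

The product $\prod_i w^{(i)}$ is a polynomial in $\tau(y)$ with coefficients in $\mathbb R(x)$. The product $\prod_{i\ge2}w^{(i)}$ has coefficients in $\mathbb R(x)[\theta]$, so it is a kernel. Clearing denominators, we obtain a kernel $H$ and a point $(x_0,y_0)\in Z$ such that
$$H\text{ is polynomial in }x,\qquad H/w\text{ is a kernel},\qquad H(x_0,y_0)\ne0.$$

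We may assume that $H$ is homogeneous in $x$, of some degree $\delta$. Indeed, choose a linear form $\ell$ with $\ell(x_0)=1$, and replace $a,w,H$ by
$$\ell^{2m}a(x/\ell),\qquad w(x/\ell,y),\qquad\ell^\delta H(x/\ell,y).$$

*Step 3: An exact local factorization.* Fix $\delta+1$ distinct small numbers $t$, and consider the finitely many matrices
$$\gamma=I+t\,x_0e_i^T\qquad(i=1,\dots,n).$$
They satisfy $\gamma^{-T}y_0=y_0$. Write $H_\gamma(x,y)=H(\gamma x,\gamma^{-T}y)$, and define $w_\gamma$ in the same way. This substitution leaves $g$ unchanged, so
$$g^{2m}w_\gamma=\langle a(\gamma x),b(\gamma^{-T}y)\rangle.\tag{6}$$

The forms $H_\gamma(\cdot,y_0)$ have no common zero $z\in\mathbb C^n\setminus\{0\}$. To see this, choose $i$ with $z_i\ne0$. Then $H(z+tz_ix_0,y_0)$ is a polynomial in $t$ of degree $\delta$, with leading coefficient $z_i^\delta H(x_0,y_0)\ne0$. It cannot have $\delta+1$ roots.

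By the Nullstellensatz, for large $\nu$ the linear map
$$(p_\gamma)\mapsto\sum_\gamma p_\gamma H_\gamma(\cdot,y)$$
takes tuples of forms of degree $2\nu-\delta$ onto the forms of degree $2\nu$ when $y=y_0$. It remains onto for $y$ near $y_0$. Cramer's rule gives a preimage of $\|x\|^{2\nu}$ whose coefficients are Nash in $y$. Dividing by $\|x\|^{2\nu}$, we find kernels $h_\gamma$ with
$$\sum_\gamma h_\gamma w_\gamma=1\quad\text{near }(x_0,y_0).$$

Choose constants $c_\gamma>0$ with $\sum_\gamma c_\gamma w_\gamma(x_0,y_0)=1$, and put
$$\tilde h_\gamma=c_\gamma+\Big(1-\sum_{\gamma'}c_{\gamma'}w_{\gamma'}\Big)h_\gamma.$$
We still have $\sum_\gamma\tilde h_\gamma w_\gamma=1$, and now $\tilde h_\gamma(x_0,y_0)=c_\gamma>0$. By Lemma 2.1, $\tilde h_\gamma=\sum_j\sigma_{\gamma j}(x)\tau_{\gamma j}(y)$ locally, with positive factors. Hence (6) gives
$$g^{2m}=\sum_{\gamma,j}\big\langle\sigma_{\gamma j}(x)\,a(\gamma x),\ \tau_{\gamma j}(y)\,b(\gamma^{-T}y)\big\rangle.$$
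This is an exact factorization through a power of $F$ near $(x_0,y_0)$.

*Step 4: A global factorization.* By rotating and scaling, we get such a factorization near every orthogonal pair of unit vectors. Near a nonorthogonal pair, one is provided by Lemma 2.1 applied to $g^{2m}$, together with fixed $a_0\in F$, $b_0\in F^*$ satisfying $\langle a_0,b_0\rangle=1$.

By compactness, the unit sphere has a finite partition $\{S_i\}$ such that a factorization exists on every $S_i\times S_j$. Extend its two maps by zero outside $S_i$ and $S_j$, and collect all of them. We obtain $N$ and maps $\hat a,\hat b$ on the sphere with
$$\hat a(x)\in F^N,\qquad\hat b(y)\in(F^*)^N,\qquad\langle\hat a(x),\hat b(y)\rangle=\langle x,y\rangle^{2m}.$$

Let $L$ be the span of the vectors $\hat a(x)$. For $u\in L$, the function $y\mapsto\langle u,\hat b(y)\rangle$ is the restriction to the sphere of a unique form $Au$ of degree $2m$. Since $K^N\cap L=F^N\cap L$, the cone $A(K^N\cap L)$ is contained in $P_m$. It contains every $\langle x,\cdot\rangle^{2m}$, hence $Q_m$. □

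### 3.3. From irregular maps to a chart

**Proposition 3.2.** *Let $F$ be a face of $K$, $(U,V)$ a patch, $a:U\to F$ a Borel map, and $b:V\to F^*$ any map. Suppose that $\langle a,b\rangle$ vanishes on $Z\cap(U\times V)$, and that for each $y\in V$ it is positive for generic $x\in U$. Then $K$ has an $m$-chart for some $m$. If the lower bound in* (1) *holds, then $K$ has a $1$-chart.*

**Proof.** Take $E,E'$ from Lemma 3.2, and make any semialgebraic choice of
$$\alpha(x)\in\operatorname{ri}(F\cap E(x)),\qquad\beta(y)\in\operatorname{ri}(F^*\cap E'(y)).\tag{7}$$
For generic $x$ and generic $y$ there are positive integers $\lambda(x),\mu(y)$ with $\lambda(x)\alpha(x)-a(x)\in F$ and $\mu(y)\beta(y)-b(y)\in F^*$. Therefore
$$\langle a(x),b(y)\rangle\le\lambda(x)\mu(y)\,\langle\alpha(x),\beta(y)\rangle.\tag{8}$$

Pass to a subpatch on which $\alpha,\beta$ are Nash. The function $\langle\alpha,\beta\rangle$ is nonnegative and vanishes on $Z$. By (8), it does not vanish on any nonempty open set. Near a point of $Z$, divide it by the highest possible power of $g$, and move to a point of $Z$ where the quotient is nonzero. Nonnegativity makes the power even and the quotient positive. This gives an $m$-chart.

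Now assume the lower bound in (1). Arrange that every point of $U$ in this chart is orthogonal to a point of $V$. By Baire's theorem, $\lambda$ is bounded on a dense subset of some ball $U_1\subseteq U$. Choose a generic $y\in V$ such that $y^\perp$ meets $U_1$. By (8) and continuity,
$$|g(x,y)|^{4-\varepsilon}\le c\,g(x,y)^{2m}w(x,y)\qquad(x\in U_1)$$
for some constant $c$. Letting $x$ approach $y^\perp$ gives $2m\le4-\varepsilon$, so $m=1$. □

### 3.4. Cones with quadratic growth

**Proposition 3.3.** *If $K$ has quadratic growth and an $m$-chart, then it has a $1$-chart.*

**Proof.** In the given chart, choose $y_0\in V$ to maximize the dimension of $\operatorname{lin}a(U\cap y_0^\perp)$. Choose $u_1,\dots,u_r\in U\cap y_0^\perp$ whose images form a basis of this space. For $y$ near $y_0$, the vectors $a(\pi_yu_i)$ form a basis of $\operatorname{lin}a(U\cap y^\perp)$. Put
$$z(y)=\sum_ia(\pi_yu_i),\qquad G(y)=\operatorname{face}(z(y),K).$$
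Then $a(U\cap y^\perp)\subseteq G(y)\subseteq F\cap b(y)^\perp$. So, for $x\in U$,
$$a(x)\in G(y)\iff x\perp y.$$
In particular, nonparallel vectors $y$ give different faces $G(y)$.

Choose $\beta(y)$ semialgebraically as in Definition 1.1 for the face $G(y)$. Shrink $V$ to a small ball near $y_0$ on which $\beta$ is Nash. The function $\langle a,\beta\rangle$ is nonnegative and vanishes on $Z$, so it equals $g^2w'$ with $w'$ analytic.

Suppose that $Da(x)\xi\notin\operatorname{lin}G(y)$ for some $(x,y)\in Z\cap(U\times V)$ and some $\xi$. Then (2) gives $\langle a(x+t\xi),\beta(y)\rangle\ge ct^2$ for some $c>0$ and all small $t$. Hence $w'(x,y)>0$, and we have a $1$-chart.

Otherwise, the chain rule gives $\mathcal R(Dz(y))\subseteq\operatorname{lin}G(y)$ for all $y\in V$. Fix a vector $v$ parallel to no point of $V$. By (4) and Baire's theorem, there is $\lambda$ such that
$$\lambda z(y)\pm Dz(y)v\in K$$
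on a nonempty open set. Integrating the derivatives of $e^{\pm\lambda t}z(y+tv)$ there gives, for small $t>0$,
$$e^{\lambda t}z(y+tv)-z(y)\in K,\qquad z(y)-e^{-\lambda t}z(y+tv)\in K.$$
Thus $G(y+tv)=G(y)$, a contradiction. □

A form $p$ with $p(e)=1$ is *hyperbolic* with respect to $e$ if $t\mapsto p(te-u)$ has only real roots for every $u$. Its *hyperbolicity cone* consists of those $u$ for which all the roots are nonnegative.

**Lemma 3.3.** *Hyperbolicity cones have quadratic growth.*

**Proof.** Let $G=\operatorname{face}(z,K)$, and let $u\in\mathbb R^d$. By the Helton–Vinnikov theorem [6, 9], there are real symmetric matrices $D,W$ with
$$p(te+sz+ru)=\det(tI+sD+rW).$$
We may take $D=\operatorname{diag}(\lambda_i)$. The $\lambda_i\ge0$ are the roots of $p(te-z)$, so they do not depend on $u$.

The first two derivatives of $\log p(te+z+ru)$ in $r$, at $r=0$, are
$$\sum_i\frac{W_{ii}}{t+\lambda_i}\qquad\text{and}\qquad-\sum_{i,j}\frac{W_{ij}^2}{(t+\lambda_i)(t+\lambda_j)}.$$
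Being directional derivatives, they are respectively linear and quadratic in $u$, with coefficients rational in $t$. Let $J=\{i\mid\lambda_i=0\}$. Taking Laurent coefficients at $t=0$, we see that
$$\beta(u)=\sum_{i\in J}W_{ii},\qquad q(u)=\sum_{i,j\in J}W_{ij}^2+2\sum_{i\in J,\ j\notin J}\frac{W_{ij}^2}{\lambda_j}$$
are a linear form and a positive semidefinite quadratic form in $u$.

Now $q(u)=0$ exactly when the rows of $W$ indexed by $J$ vanish, that is, when $\lambda D\pm W\succeq0$ for some $\lambda>0$. By (4), this means $u\in\operatorname{lin}G$. Hence $\beta\in G^\perp$, and $\operatorname{dist}(u,\operatorname{lin}G)^2\le c_1q(u)$ for a constant $c_1$.

For $u\in K$ we have $W\succeq0$, so $\beta(u)\ge0$ and $W_{ij}^2\le W_{ii}W_{jj}$. Therefore $q(u)\le c_2\beta(u)\operatorname{tr}W$. Since $\operatorname{tr}W=Dp(e)u$ is linear in $u$, a multiple of $\beta$ satisfies (2). □

### 3.5. Proofs of the main results

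**Proof of Theorem 1.2.** The "if" part is Lemma 2.2(b). Conversely, assume (iii), and put
$$a(x)=\varphi(xx^T),\qquad G(y)=\operatorname{face}(\varphi(\pi_y),K^N).$$
Then $a$ is Borel, and $a(x)\in G(y)$ exactly when $x\perp y$.

Choose a nonempty open $U\subseteq\mathbb R^n\setminus\{0\}$ and a face $F$ of $K^N$ such that $a(x)\in F$ for generic $x\in U$, with $\dim F$ as small as possible. For each $y\ne0$, the set $F\cap G(y)$ is a proper face of $F$. So some $b(y)\in F^*\setminus F^\perp$ vanishes on it.

The Borel set $\{x\in U\mid a(x)\in F\cap b(y)^\perp\}$ is meager. Otherwise it would be comeager in some nonempty open set, contradicting the minimality of $\dim F$. Redefine $a(x)=0$ wherever $a(x)\notin F$. Proposition 3.2 now gives an $m$-chart of $K^N$, and Lemma 2.2(a) gives an $m$-chart of $K$. Proposition 3.1 completes the proof of the equivalence.

The last assertion is proved in Example 4.2. □

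**Proof of the Main Theorem.** (i) ⇒ (ii), (iii): Lemma 2.2(b) gives (iii) and a $1$-chart. Shrink the patch and rescale $a$ so that $|g|\le1$ and $1/2\le w\le1$. Then (1) holds with $\varepsilon=1/2$.

(ii) ⇒ (i): Consider the pairs $(x,u)\in U\times F$ such that (1) holds for all $y\in V$ with $u$ in place of $a(x)$. They form a relatively closed set with nonempty convex fibers. Replace $a(x)$ by the point of least norm in its fiber. The least norm is lower semicontinuous in $x$, so the new map has a Borel graph, and is Borel. Proposition 3.2 gives a $1$-chart, and Proposition 3.1 gives (i).

(iii) ⇒ (i), under quadratic growth: The proof of Theorem 1.2 gives an $m$-chart. Apply Propositions 3.3 and 3.1. By Lemma 3.3, this covers hyperbolicity cones. □

**Proof of Corollary 1.1.** By Lemma 2.2, the product has a $1$-chart, and hence so does one factor. Apply Proposition 3.1. □

## 4. Examples and decidability

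**Example 4.1.** The results of [1, 3] on $\mathcal S^n_+$ are visible in a single chart. Near a point $(x_0,y_0)\in Z$ of the chart, choose a basis $x_1,\dots,x_n\in U$ of $\mathbb R^n$ with $x_1,\dots,x_{n-1}\in y_0^\perp$. For each $j$, some $y$ near $y_0$ is orthogonal to $x_1,\dots,x_{j-1}$ but not to $x_j$. So the faces
$$\operatorname{face}(a(x_1)+\dots+a(x_j),K),\qquad j=0,\dots,n,$$
increase strictly. The cone $\mathcal S^{n-1}_+$ has no such chain, so it does not represent $\mathcal S^n_+$.

**Example 4.2.** Let $n=3$ and $m\ge1$. We construct a cone $K$ between $Q_m$ and $P_m$ that has no $k$-chart with $k<m$. By Lemma 2.2(b), this proves the last assertion of Theorem 1.2. The construction is in the spirit of the inner approximations in [11].

Let $B$ be the compact base of $P_m$ consisting of the forms with mean $1$ on the unit sphere. For $p\in B$, put
$$\mu(p)=\min_{\|\eta\|=1}p(\eta),\qquad\rho(p)=R-\|p\|^2,$$
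where the norm is Euclidean and $R$ is so large that $\rho>0$ on $B$. Let $K$ be the cone generated by
$$B'=\Big\{p\in B\ \Big|\ \operatorname{dist}(p,Q_m)\le\sqrt{\mu(p)\rho(p)}\Big\}.$$
This set is compact, convex, and semialgebraic, and $Q_m\subseteq K\subseteq P_m$. We need two properties.

(a) *Each proper face of $K$ of dimension at least $2$ lies in $Q_m$, and its members have a common zero $\eta\ne0$.* A relative interior point $p$ of its base is the midpoint of a segment in $B'$. If $\mu(p)>0$, strict concavity of $\rho$ makes the defining inequality strict at $p$, so $p\in\operatorname{int}K$. Hence $p(\eta)=0$ for some $\eta\neq0$. The whole face then vanishes at $\eta$, and the defining inequality places it in $Q_m$.

(b) *If $\beta\in K^*$ vanishes at some $p\in B'$ with $\mu(p)=0$, then $\beta\in P_m^*$.* Let $p'\in B$ with $\mu(p')>0$. At $p+t(p'-p)$, the left side of the defining inequality is $O(t)$, while the right side is at least a positive multiple of $\sqrt t$. So this point lies in $B'$ for small $t>0$, and $\langle p',\beta\rangle\ge0$. Such $p'$ are dense in $B$.

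Now take a $k$-chart of $K$ in which each point of $U$ and of $V$ belongs to an orthogonal pair of the patch. For $y\in V$, the vectors in $a(U\cap y^\perp)$ are not all proportional. Indeed, given nonparallel $x,x'\in U\cap y^\perp$, a small perturbation of $y$ is orthogonal to $x$ but not to $x'$. Thus (a) applies to the face $F\cap b(y)^\perp$. By Carathéodory's theorem and semialgebraic choice, on a subpatch
$$a(x)=\sum_i\langle v_i(x),\cdot\rangle^{2m}$$
with nowhere vanishing Nash maps $v_i$. Each summand lies in $F$.

- Suppose $F=K$. By (b), $b(y)$ is a sum of evaluations at points $\eta_j(y)$, which we may take to be Nash on a subpatch. Then
$$\langle a(x),b(y)\rangle=\sum_{i,j}\langle v_i(x),\eta_j(y)\rangle^{2m}.$$
Each $\langle v_i,\eta_j\rangle$ vanishes on $Z$, so it is divisible by $g$. Hence $k\ge m$.

- Suppose $F\ne K$. By (a), all the $v_i(x)$ lie in a fixed plane $\eta^\perp$. For each $y$, applying $b(y)$ to $\langle v,\cdot\rangle^{2m}$ gives a nonzero binary form in $v\in\eta^\perp$. It vanishes at $v_i(x)$ when $x\perp y$. So the direction of $v_i(x)$ is locally constant on $U\cap y^\perp$. Each point near an orthogonal pair $(x_0,y_0)$ of the patch lies on two different planes $y^\perp$ with $y\in V$, so this direction is constant near $x_0$. Then $\langle a(x),b(y_0)\rangle=0$ for all $x$ near $x_0$, contradicting (5).

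For $m=2$, this cone satisfies (iii), and $\langle x,y\rangle^4$ factors through it, yet it does not represent $\mathcal S^3_+$. So quadratic growth cannot simply be dropped from the Main Theorem, and the exponent in (1) is sharp.

**Proof of Corollary 1.2.** Consider as parameters a point $z\in K$ and polynomial $d\times d$ matrices $R(x),R'(y)$ within the degree bound of Lemma 3.1. Put
$$F=\operatorname{face}(z,K),\qquad E(x)=\mathcal N(R(x)),\qquad E'(y)=\mathcal N(R'(y)).$$
Semialgebraic choice is effective, so we can compute a formula that selects $\alpha,\beta$ as in (7) for all parameter values at once. Consider the statement

> there are parameter values, a patch consisting of two balls, and $c>0$, such that $c^{-1}g^2\le\langle\alpha,\beta\rangle\le cg^2$ on the patch.

This is a first-order sentence over the reals with rational coefficients. It implies (ii), after shrinking and rescaling. It follows from (ii) by the proofs of the Main Theorem and Proposition 3.2. Tarski's algorithm decides it. □

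**Remark 4.1.** We do not know whether "Borel" can be omitted from (iii). We also make no claim that the representations or the algorithm are efficient.

## Appendix. Proof of Lemma 3.2

We use three facts from [8]. A Borel map is continuous on a comeager set. A nonmeager Borel set is comeager in some nonempty open set. By the Kuratowski–Ulam theorem, a Borel property holds for generic $(s,t)$ if and only if, for generic $s$, it holds for generic $t$. Since a submersion is locally a projection, the last fact also applies along submersions, including the two projections of $Z$.

*Step 1: Generic spans.* Let $G$ be a Borel field on $\mathbb R^n$, and $O\subseteq\mathbb R^n\setminus\{0\}$ a nonempty open set. We claim that there are a ball $O_1\subseteq O$, a nonempty open $\Omega\subseteq(\mathbb R^n)^d$, and a Borel field $G^+$ on $O_1$, generically of constant dimension, such that
$$G^+(y)=\sum_{i=1}^dG(\pi_yu_i)\quad\text{for generic }(y,u)\in O_1\times\Omega,\tag{9}$$
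$$G(x)\subseteq G^+(y)\quad\text{for generic }(x,y)\in Z\text{ with }y\in O_1.\tag{10}$$

Let $r$ be the largest dimension that the sum in (9) takes on a nonmeager subset of $O\times(\mathbb R^n)^d$. Choose $O_1\times\Omega$ on which it has dimension $r$ generically. A sum of $d+1$ subspaces of $\mathbb R^d$ equals the sum of some $d$ of them. Hence adding a further term $G(\pi_yu')$ generically does not enlarge the sum. Fixing one generic $u\in\Omega$ now defines a field $G^+$ with both properties.

*Step 2: A continuous field.* Call a continuous field $E$ on $U$ *admissible* if

- $a(x)\in E(x)$ for generic $x\in U$;
- for generic $y\in V$, we have $b(y)\perp E(x)$ for all $x\in U\cap y^\perp$.

Admissible fields on $V$ are defined symmetrically. We construct one on a subpatch.

Arrange that each $y\in V$ is orthogonal to a point of $U$, and extend $a$ by zero outside $U$. Apply Step 1 to $G(x)=\mathbb Ra(x)$ and $O=V$. We get a field $H$ on a ball $V_1$, with $b(y)\perp H(y)$ for generic $y$.

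Apply Step 1 again, to the field $H^\perp$ extended by zero outside $V_1$, and to the open set of those $x\in U$ for which $x^\perp$ meets $V_1$. Denote the resulting field by $E^\perp$. By (9) and (10), $a(x)\in E(x)$ for generic $x$, and $E(x)\subseteq H(y)\perp b(y)$ for generic orthogonal pairs. It therefore suffices to show that $E$ agrees generically with a continuous field on some ball.

Combine the two instances of (9). After shrinking the domains, we have for generic $(x,\omega)$
$$E(x)=\bigcap_{j\in J}\operatorname{lin}\{a(z_{ij}(x,\omega))\mid 1\le i\le d\},\qquad z_{ij}(x,\omega)=\pi_{\pi_xv_j}u_{ij}.\tag{11}$$
Here $\omega=((v_j),(u_{ij}))$ ranges over an open set, and $J$ is the fixed set of indices with $\pi_xv_j\in V_1$.

Generically, the spans in (11) and their intersection have fixed dimensions. Let $\Sigma$ be the set of arrays of vectors that give these dimensions. It is locally closed, and on $\Sigma$ the intersection depends continuously on the array. Call $x$ *good* if, for generic $\omega$, (11) holds and its array lies in $\Sigma$. Generic points are good.

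Let $a$ be continuous on the comeager set $X_0$. For *every* fixed $x\ne0$, the rational map $\omega\mapsto z_{ij}(x,\omega)$ is onto $\mathbb R^n$ when $\omega$ is unrestricted. This is because $n\geq3$, so any two vectors have a common nonzero orthogonal vector. The map is thus a submersion off a proper algebraic set, and $z_{ij}(x,\omega)\in X_0$ for generic $\omega$.

Choose a generic $(x^0,\omega^0)$, and a closed ball $\mathcal B$ about its array such that $\mathcal B\cap\Sigma$ is compact. Restrict $(x,\omega)$ to a product neighborhood of $(x^0,\omega^0)$ in which the array lies in $\mathcal B$ whenever all $z_{ij}\in X_0$.

Let good points $x^k$ converge to any point $x$ of this neighborhood. Countably many generic conditions can be met at once, so there is a single $\omega$ such that

- (11) holds at every $(x^k,\omega)$, with array in $\Sigma$;
- all the points $z_{ij}(x^k,\omega)$ and $z_{ij}(x,\omega)$ lie in $X_0$.

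The arrays then converge in $\mathcal B\cap\Sigma$, so $E(x^k)$ converges. As the sequence was arbitrary, the restriction of $E$ to the good points extends continuously. The extension is admissible.

*Step 3: A smooth field.* We use two facts about the Sobolev spaces $W^{t,2}$, $t\ge0$.

- Integration over great subspheres of the unit sphere in $\mathbb R^n$ maps $W^{t,2}$ into $W^{t+(n-2)/2,\,2}$ [19].
- A smooth function of a continuous $W^{t,2}_{\rm loc}$ map is again in $W^{t,2}_{\rm loc}$ [20, Chapter 13].

Let $E$ be admissible on $U$, with $\operatorname{Proj}_E\in W^{t,2}_{\rm loc}$. Choose a smooth $\chi\ge0$ with compact support in $U$ such that $U'=\{\chi>0\}$ and $V$ form a patch. Put
$$M(y)=\int_{y^\perp}\chi(x)\operatorname{Proj}_{E(x)}\,dx.$$
This matrix is continuous in $y$. Integrating radially first shows that $M\in W^{t+1/2,\,2}_{\rm loc}$. Its range is the sum of the $E(x)$ over $x\in U'\cap y^\perp$.

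Among the $y\in V$ for which $y^\perp$ meets $U'$, restrict to the open set where $M$ has maximal rank. There the projection onto $E'(y)=\mathcal N(M(y))$ is locally a smooth function of $M(y)$. Thus $E'$ is admissible on the other member of a subpatch, and it has gained half a derivative.

Start with $t=0$ and alternate between the two members. By the Sobolev embedding theorem, finitely many steps give an admissible field of class $C^{d+1}$, say on $U$.

*Step 4: Rational fields.* Apply Lemma 3.1 to the projection onto this field, with the roles of $x$ and $y$ exchanged, and take orthogonal complements. We obtain a rational admissible field $E'$ on a subset of $V$. One more application, to $\operatorname{Proj}_{E'}$, gives a rational admissible field $E$ on a subset of $U$. By construction, $E(x)\perp E'(y)$ whenever $x\perp y$ in the final patch. □
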